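# The Sample Variance from Bounded Random Variables Can Be Regular on Any Prescribed Set of Sample Sizes n ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every set $\mathcal N\subset\{4,5,\dots\}$ a distribution on $[0,1]$ is constructed whose sample variance has a square integrable density for each sample size $n\in\mathcal N$ and a singular law for every other $n\ge2$. There is also a parent *density* on $(0,1)$ for which the density of the sample variance is square integrable exactly for $n\in\mathcal N$. If $\mathcal N$ omits only finitely many sizes, the largest being $m$, this parent can be chosen in $\mathcal L^{1+c/m}$ with an absolute constant $c>0$, and the order $1/m$ is best possible. Sets containing the size 3 are not treated.

## 1. Introduction

Regularity theorems for sample statistics usually give a threshold: a property holds from some sample size on. For the sample mean nothing else can happen, since absolute continuity, square integrability and boundedness of a density all survive a further convolution.

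For i.i.d. random variables $X_1,\dots,X_n$ with values in $[0,1]$ let
$$Q=Q_n=\sum_{i=1}^n(X_i-\overline X)^2 .$$
Royen (2008) represents the distribution function of $Q$ by an integral over a Fourier series. He regards a square integrable density $f_Q$ as the least that is needed for this series to converge at a useful rate. He proves $f_Q\in\mathcal L^2$ for all $n\ge3$ if the parent density is absolutely continuous on $[0,1]$. For end-point singularities of the type $x^{p-1}$ he proves it for all $n$ with $\min(np,n-1)>1$. At the end of his paper he points to the problem of finding the lowest sample size with $f_Q\in\mathcal L^2$ when only the integrability of a power of the parent density is known.

Later work includes closed forms for $n=3$ and $n=4$ (Osan, Chu and Yu (2026), Osan (2026)) and sufficient conditions for the smoothness of quadratic forms with vanishing diagonal (Herry, Malicet and Poly (2023)).

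It is shown here that the lowest good sample size need not be a threshold. From $n=4$ on, the good sizes can form any set whatever. For singular parents the law of $Q_n$ can switch in any prescribed pattern between having a square integrable density and being singular (theorem 2). For parent densities the same freedom holds for the property $f_Q\in\mathcal L^2$. Every pattern with finitely many bad sizes occurs already for a parent in some $\mathcal L^s$, $s>1$, which is the setting of Royen's problem (theorem 3).

I know of no earlier example in which the sample variance loses regularity in this way as the sample grows. The nearest analogue seems to be that of Ryzhikov (2022), who makes $X_1+aX_2$ singular for $a$ in one countable dense subset of $(1,\infty)$ and absolutely continuous for $a$ in another.

The starting point is Royen's formula (11) for the characteristic function (cf) of $Q$,
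$$\widehat f_Q(t)=\sqrt{n/\pi}\,\sqrt{-it}\int_{-\infty}^\infty\big(\mathcal E\exp(it(X+u)^2)\big)^n\,du. \tag{1}$$
The integral is the $n$th moment of a complex function, and such moments can vanish for some $n$ and not for others. Section 3 uses this modulo many primes at once. Section 4 uses a different construction modulo $p^2$, whose effect is a power of $p$. Both are carried over to the real line in section 2.

Several tools are borrowed. Section 2 follows the Hardy–Littlewood circle method (see Vaughan (1997)). Neighbourhoods of width $N^{-2}$ of a lattice of spacing $N^{-1}$ appear in Falconer's (1985) example for distance sets. The second moment argument in lemma 4 is the usual one for the singularity of Riesz products (see Peyrière (1975)).

It is convenient to replace $Q_n$ by the integral form
$$V=V_n(x)=nQ_n=n\sum x_i^2-\Big(\sum x_i\Big)^2=\sum_{i<j}(x_i-x_j)^2 .$$
For a prime $p>n$ and an integer vector $k$,
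$$\nabla V(k)\equiv0 \pmod p\iff k_1\equiv\dots\equiv k_n\pmod p. \tag{2}$$

Throughout, $d=n-1$, $e(x)=\exp(2\pi ix)$, $\mathcal E$ denotes expectation, and fractions $a/q$ are reduced. For an integrable $f\ge0$, $\rho_n(f)$ is the density of the image of $\prod f(x_i)\,dx$ under $V_n$, and
$$\phi_n(f;z)=\int e(zV_n(x))\prod_{i=1}^n f(x_i)\,dx,\qquad \Im z\ge0 .$$
Norms of $\phi_n(f)$ are taken on the real axis, so that $\|\phi_n(f)\|_2=\|\rho_n(f)\|_2$. Positive constants $c,C$ may change from line to line.

## 2. The distribution of Q for parents concentrated near a lattice

Fix a probability density $f\in C_c^\infty(0,1)$ and a function $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ near the support of $f$. A *weight* of period $L$ is an $L$-periodic function $w:\mathbb Z\to[0,\infty)$ with mean value 1.

For $h\ge1$ and a large integer $N\ge(Lh)^{500}$ let
$$X=K/N+\sigma Z,\qquad \sigma=h/N^2,\qquad P\{K=k\}=\frac{f(k/N)\,w(k)}{\kappa N}.$$
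Here $Z$ is standard normal and independent of $K$, and $\kappa$ is the normalizing constant. Let $g_0$ be the density of $X$. The density $g=\chi g_0/\int\chi g_0$ will be called the *comb* belonging to $(f,w,h,N)$. It lies in $C_c^\infty(0,1)$, and $g\le N^2$ for large $N$.

Riemann sums over the residue classes give $\kappa=1+O(L/N)$ and
$$P\{K\equiv a \bmod L\}=\frac{w(a)}L\big(1+O(L/N)\big). \tag{3}$$
They also show that $g\to f$ weakly if $N\to\infty$ with $w,h$ fixed.

Put $W(k)=\prod w(k_i)$. For rational $\tau$ let $S_n(w;\tau)$ be the mean value of the periodic function $W(k)e(\tau V_n(k))$ on $\mathbb Z^n$. If $w_i$ has period $L_i$, $\tau_i$ has denominator $q_i$, and $L_1q_1$ is prime to $L_2q_2$, then the Chinese remainder theorem gives
$$S_n(w_1w_2;\tau_1+\tau_2)=S_n(w_1;\tau_1)\,S_n(w_2;\tau_2). \tag{4}$$

Call $(r,n)$ *admissible* if $r=2$, $n\ge4$ or if $r=1$, $n\ge6$, and put
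$$\Sigma_{r,n}(w,h)=\sum_{\tau\in\mathbb Q\setminus\{0\}}\frac{|S_n(w;\tau)|^r}{(1+h|\tau|)^2}.$$

**Theorem 1.** *For admissible $(r,n)$ there are constants $C,N_0$, depending only on $f,\chi,n$, such that for all $N\ge\max(N_0,(Lh)^{500})$*
$$\|\phi_n(g)-\phi_n(f)\|_r^r\le C\,\Sigma_{r,n}(w,h)+CN^{-1/500}.$$

**Remark.** The constants do not depend on $w$ or $h$. The sum $\Sigma_{r,n}$ will be estimated by means of
$$\sum_{a\in\mathbb Z\setminus\{0\}}(1+h|a|/q)^{-2}\le 2q/h. \tag{5}$$

For the proof write $F(x)=\prod f(x_i)$ and
$$\Theta(z)=N^{-n}\sum_{k\in\mathbb Z^n}F(k/N)\,W(k)\,e\big(zV(k)/N^2\big).$$
For $l\in\mathbb Z^d$ let $V(l)=V(l_1,\dots,l_d,0)$. This form is positive definite.

**Lemma 1.** *(a) For all $a/q$ and $\xi\in\mathbb Z^d$,*
$$\Big|q^{-d}\sum_{l\bmod q}e\big((aV(l)+\xi\cdot l)/q\big)\Big|\le C_nq^{-d/2}.$$
*In particular $|S_n(1;a/q)|\le C_nq^{-d/2}$.*

*(b) There is a continuous norm $\|\cdot\|_*$ on the Schwartz space such that, for $\Im z\ge0$,*
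$$\Big|\int e(zV(x))\prod f_i(x_i)\,dx\Big|\le(1+|z|)^{-d/2}\prod\|f_i\|_* .$$

*(c) Let $z=x+iy$, $y\ge0$, and $T=N(1+y)^{-1/2}$. If $T<1$ then $|\Theta(z)|\le CL^nN^{-d}$. If $T\ge1$ then there is a $\tau=a/q$ with $|\tau-x/N^2|\le1$ and*
$$|\Theta(z)|\le CL^n\big(q\,|z+i-N^2\tau|\big)^{-d/2}.$$
*Here $C$ depends only on $f$ and $n$.*

**Proof.** (a) Let $B$ be the Hessian of $V(l)$, a nonsingular integer matrix. The squared modulus is at most $q^{-d}\#\{l\bmod q: Bl\equiv0\}\le q^{-d}|\det B|$.

(b) In suitable orthogonal coordinates $V=n|y|^2$ with $y\in\mathbb R^d$. Integration over the remaining coordinate leaves a Schwartz function $\Phi(y)$, which depends continuously and multilinearly on the $f_i$. The integral is at most $\|\Phi\|_1$ in modulus. By Parseval's identity it is also at most $C|z|^{-d/2}\|\widehat\Phi\|_1$.

(c) There are fewer than $N$ relevant values of $k_n$. Fix one and put $l_i=k_i-k_n$. Write $F\exp(2\pi V)\in C_c^\infty$ as a Fourier integral. Write $W$ as a sum of $L^n$ characters, with coefficients of modulus at most 1. This gives
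$$|\Theta(z)|\le CL^nN^{-d}\sup_{\theta\in\mathbb R^d}|\vartheta(\theta)|,\qquad \vartheta(\theta)=\sum_{l\in\mathbb Z^d}e\big((x/N^2+iT^{-2})V(l)+\theta\cdot l\big).$$
For $T<1$ we have $|\vartheta|\le\sum_l\exp(-2\pi V(l))\le C$.

For $T\ge1$ Dirichlet's theorem gives $\tau=a/q$ with $q\le T$ and $|x/N^2-\tau|\le1/(qT)$. The number $\gamma=(z+i)/N^2-\tau$ satisfies $q^2T^2|\gamma|^2\le2$, hence $\Im(-1/\gamma)\ge q^2/2$. Poisson summation on the residue classes modulo $q$, together with (a), yields
$$|\vartheta(\theta)|\le Cq^{-d/2}|\gamma|^{-d/2}\sum_{\xi\in\mathbb Z^d}\exp\big(-c\,\Im(-1/\gamma)\,|\theta-\xi/q|^2\big)\le C(q|\gamma|)^{-d/2}.\qquad\Box$$

**Proof of theorem 1.** Since $N^{-2}\le\sigma\le N^{-1}$, we have $\|g_0\|_*\le CN^C$ and $\|g-g_0\|_*\le C\exp(-N)$. By lemma 1(b) and multilinearity, $g$ may therefore be replaced by $g_0$.

Given $K_1,\dots,K_n$, the variable $V(X)/(n\sigma^2)$ is noncentral $\chi^2$ with $d$ degrees of freedom. Hence, with $v=4\pi n\sigma^2t$,
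$$\phi_n(g_0;t)=\kappa^{-n}(1-iv)^{-d/2}\,\Theta(z),\qquad z=x+iy=\frac{t+itv}{1+v^2}. \tag{6}$$
Put $A=N^{1/10}$. Let $\mathfrak M$ be the union of the intervals $|t-N^2\tau|\le A$ over all $\tau=a/q$ with $q\le A$ and $|\tau|\le A$. Its length is $O(A^4)$. For $|t|\le4N^2A$ we have
$$|v|\le Ch^2A/N^2,\qquad |z-t-itv|\le Ch^4A^3/N^2. \tag{7}$$

*The set $\mathfrak M$.* Let $t=N^2\tau+\beta$ with $|\beta|\le A$. By (7),
$$\zeta:=z-N^2\tau=\beta+4\pi inh^2\tau^2+O(h^4A^3/N^2).$$
The function $Fe(\zeta V)$ has Lipschitz constant $O(h^2A^2)$. The function $We(\tau V)$ has period $qL$, and its modulus has mean 1. Riemann sums over the classes modulo $qL$ therefore give
$$\Theta(z)=S_n(w;\tau)\,\phi_n(f;\zeta)+O(Lh^2A^3/N).$$
Since $\phi_n(f;\cdot)$ is Lipschitz on the closed upper half-plane,
$$\phi_n(g_0;t)=S_n(w;\tau)\,\phi_n(f;\beta+4\pi inh^2\tau^2)+O(Lh^4A^3/N).$$

The $r$th power of the error has integral $O(N^{-1/4})$ over $\mathfrak M$. For $\tau=0$ the main term is $\phi_n(f;t)$. For $\tau\ne0$, lemma 1(b) and $rd\ge5$ bound the integral of its $r$th absolute power by $C|S_n(w;\tau)|^r(1+h|\tau|)^{-2}$. Moreover $\int_{|t|>A}|\phi_n(f;t)|^r\,dt\le C/A$. It remains to bound $\phi_n(g_0)$ outside $\mathfrak M$.

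*The points $t\notin\mathfrak M$ with $T\ge1$.* Here
$$y=\frac{N^4}{4\pi nh^2}\cdot\frac{v^2}{1+v^2}\le N^2,$$
so $|v|\le1/2$ for large $N$. Consequently $dx/dt\ge12/25$ and $y\ge(x/N^2)^2$. The fraction $\tau$ from lemma 1(c) thus satisfies $(1+|\tau|)^2\le5(1+y)$, and
$$|\Theta(z)|\le CL^n\Lambda_\tau(x)^{-d/2},\qquad \Lambda_\tau(x)=q\big(|x-N^2\tau|+(1+|\tau|)^2\big).$$

We have $\Lambda_\tau(x)\ge A$. This is clear if $q>A$ or $|\tau|>A$. Otherwise $|t|\le4N^2A$, so $|x-t|\le1$ by (7), while $|t-N^2\tau|>A$. Furthermore
$$\sum_{\tau\in\mathbb Q}\int\Lambda_\tau(x)^{-9/4}dx\le C\sum_q q^{-9/4}\sum_a(1+|a|/q)^{-5/2}<\infty .$$
The integral of $|\phi_n(g_0)|^r$ over these $t$ is therefore at most $CL^{rn}A^{9/4-rd/2}$. Admissible pairs satisfy $rd/2-9/4\ge rn/24$, so this is at most $C(LA^{-1/24})^{rn}\le CN^{-1/500}$.

*The points with $T<1$.* By (6) and lemma 1(c) they contribute at most
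$$CL^{rn}N^{-rd}\int(1+v^2)^{-rd/4}dt\le CL^{rn}N^{4-rd}.$$
As $rd-4\ge rn/6$, this is again $O(N^{-1/500})$. $\Box$

In the opposite direction, concentration modulo $L$ passes to the real line.

**Lemma 2.** *Let $\mathcal A$ be a set of $\delta L$ residues modulo $L$, and let $B\ge1$. There is a finite union $G$ of open intervals, of length $|G|\le16n^4B^2h\delta$, such that $V_n(X)\in G$ whenever $V_n(K)\bmod L$ lies in $\mathcal A$ and $\max|Z_i|\le B$.*

**Proof.** On this event $|V_n(X)-V_n(K)/N^2|<4n^2B^2\sigma$. The integer $V_n(K)$ lies in $[0,n^2N^2]$, and at most $2\delta n^2N^2$ integers there have their residue in $\mathcal A$. $\Box$

## 3. The distribution of Q for singular parents

**Theorem 2.** *For every set $\mathcal N\subset\{4,5,\dots\}$ there is a probability distribution on $[0,1]$ with the following properties.*

*(a) For $n\in\mathcal N$, $Q_n$ has a square integrable density. If also $n\ge6$, its cf is integrable and its density is continuous.*

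*(b) For every other $n\ge2$, the law of $Q_n$ is singular with respect to Lebesgue measure.*

**Remarks.** For example, the sample variance can have a continuous density at all even sizes $n\ge6$ and be singular at all odd sizes. It can also have a density at one size only. If $\mathcal N\ne\emptyset$ the parent has no atoms, since an atom would give $P\{Q_n=0\}>0$.

The first lemma uses the analogue of (1) modulo a prime.

**Lemma 3.** *Let $3\le m\le M$. For every sufficiently large prime $p$ there is a weight $w_p$ of period $p$ such that*
$$|S_n(w_p;a/p^\nu)|\le Cp^{-\nu(n-1)/2}\qquad(2\le n\le M,\ n\ne m,\ \nu\ge1), \tag{8}$$
$$|S_m(w_p;a_p/p)|\ge cp^{-1/2},\qquad\text{where } ma_p\equiv1 \pmod p. \tag{9}$$
*The constants depend only on $M$.*

**Proof.** By Newton's identities the first $M$ power sums of $M$ complex numbers can be prescribed. After scaling we obtain $z_1,\dots,z_M$ with
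$$\sum|z_u|\le\tfrac14,\qquad \sum z_u^m\ne0,\qquad \sum z_u^n=0\quad(1\le n\le M,\ n\ne m).$$
For $c_0\in\mathbb R$ and $c_1,\dots,c_M\in\mathbb C$ put
$$w_p(k)=c_0+2\Re\sum_{v=1}^Mc_v\,e\big(-(k+v)^2/p\big),\qquad \psi(b,u)=\frac1p\sum_{k\bmod p}w_p(k)\,e\big(b(k+u)^2/p\big).$$

A normalized quadratic Gauss sum has modulus $p^{-1/2}$, and a nontrivial linear character has mean 0. The real-linear map
$$(c_0,c_1,\dots,c_M)\mapsto\big(\psi(0,0),\psi(1,1),\dots,\psi(1,M)\big)$$
therefore differs from the identity by $O(p^{-1/2})$. Choose the $c_v$ so that its value is $(1,z_1,\dots,z_M)$. For large $p$ we then have $0\le w_p\le2$, and $w_p$ has mean 1.

For $b\not\equiv0$ the same facts give $\psi(b,u)=O(p^{-1/2})$, except when $b\equiv\pm1$ and $1\le u\le M$. In those cases $\psi(1,u)=z_u$ and $\psi(-1,u)=\overline{z_u}$.

Now use the identity $n\sum(k_i+u)^2=V(k)+(nu+\sum k_i)^2$. Summation over $u$ produces a Gauss sum of modulus $\sqrt p$ which does not depend on $k$. Hence
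$$|S_n(w_p;a/p)|=p^{-1/2}\Big|\sum_{u\bmod p}\psi(an,u)^n\Big|.$$
The non-exceptional $u$ contribute $O(p^{1-n/2})$ to the last sum. The exceptional ones contribute $\sum z_u^n$ or its conjugate. This proves (9), and (8) for $\nu=1$.

For $\nu\ge2$, a shift $k\to k+p^{\nu-1}k'$ leaves $W$ unchanged and adds $p^{\nu-1}\nabla V(k)\cdot k'$ to $V$ modulo $p^\nu$. By (2), only vectors with all coordinates congruent modulo $p$ contribute. Thus
$$S_n(w_p;a/p^\nu)=p^{-n}\sum_{k\bmod p}w_p(k)^n\;S_n(1;a/p^{\nu-2}),$$
and (8) follows from lemma 1(a). $\Box$

**Lemma 4.** *Let $f\in C_c^\infty(0,1)$ be a probability density, $2\le m\le M$ and $0<\varepsilon<1$. There are $w$ and $h$ such that for all large $N$ the comb $g$ has these properties.*

*(a) $\|\phi_n(g)-\phi_n(f)\|_r<\varepsilon$ for all admissible $(r,n)$ with $n\le M$, $n\ne m$.*

*(b) For samples from $g$, $P\{V_m\in G\}>1-\varepsilon$, where $G$ is some finite union of open intervals with $|G|<\varepsilon$.*

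**Proof.** Let $\mathcal P$ be a finite set of large primes and $L=\prod_{p\in\mathcal P}p$. Take $w=\prod_{p\in\mathcal P}w_p$ if $m\ge3$, and $w=1$ if $m=2$.

Let $\omega(q)$ be the number of prime divisors of $q$. For $n\le M$, $n\ne m$, we obtain from (4), (8) and lemma 1(a)
$$|S_n(w;a/q)|\le C^{1+\omega(q)}q^{-d/2}\le C'q^{1/8-d/2}.$$
By (5) it follows that $\Sigma_{r,n}(w,h)\le C/h$, with $C$ independent of $\mathcal P$. By theorem 1 we can fix $h$ so that (a) holds for every $\mathcal P$, once $N$ is large.

Now let $K_1,\dots,K_m$ be independent residues modulo $L$ with the probabilities $w/L$. We claim that for every $\delta>0$ there are a set $\mathcal P$ and a set $\mathcal A$ of at most $\delta L$ residues with $P\{V_m(K)\in\mathcal A\}\ge1-\delta$.

For $m=2$ take the squares, whose proportion is $\prod(p+1)/(2p)$. For $m\ge3$ put
$$s_p=S_m(w_p;a_p/p),\qquad D=\sum_{p\in\mathcal P}|s_p|^2,\qquad \Gamma(y)=\sum_{p\in\mathcal P}\Re\big(\overline{s_p}\,e(a_py/p)\big).$$
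The summands of $\Gamma(y)$ are independent both for uniform $y$ and for $y=V_m(K)$. In both cases the variance is at most $D$. The means are $0$ and $D$ respectively. By Chebyshev's inequality, $\mathcal A=\{\Gamma>D/2\}$ has proportion at most $4/D$ and probability at least $1-4/D$. By (9) and the divergence of $\sum1/p$, $D$ can be made arbitrarily large. This proves the claim.

Finally choose $B\ge1$ with $P\{\max_{i\le m}|Z_i|>B\}<\varepsilon/3$, and then $\delta<\varepsilon/(16m^4B^2h)$. Assertion (b) follows from lemma 2, from (3) and from $\|g-g_0\|_1\to0$. $\Box$

**Proof of theorem 2.** Let $m_1,m_2,\dots$ list the sizes $m\ge2$ outside $\mathcal N$, each infinitely often. Start with any density $f_0\in C_c^\infty(0,1)$. Obtain $f_j$ and $G_j$ from lemma 4, applied to $f_{j-1}$ with $m=m_j$, $M=\max(j,m_j)$ and $\varepsilon=2^{-j}$.

At step $j$ take $N$ so large that $f_j$ is within Lévy distance $2^{-j}$ of $f_{j-1}$, and that the earlier inequalities
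$$P\{V_{m_i}\in G_i\}>1-2^{-i},\qquad i<j,$$
still hold for $f_j$. This is possible because the combs converge weakly to $f_{j-1}$ and the $G_i$ are open. The $f_j$ then converge weakly to a distribution $\mu$ on $[0,1]$.

For $n\in\mathcal N$ and admissible $(r,n)$, the sequence $\phi_n(f_j)$ is a Cauchy sequence in $\mathcal L^r$. It converges pointwise to $\mathcal E_\mu\,e(tV_n)$. This proves (a).

For $m\notin\mathcal N$ we have $P_\mu\{V_m\in\overline{G_j}\}\ge1-2^{-j}$ for infinitely many $j$. So $V_m$ lies almost surely in $\limsup_j\overline{G_j}$, which is a null set because $\sum|G_j|<\infty$. $\Box$

## 4. Square integrability for parents with an unbounded density

If the parent has a density, then so has $Q_n$ for every $n\ge2$. Its square integrability can still be prescribed.

**Theorem 3.** *(a) For every set $\mathcal N\subset\{4,5,\dots\}$ there is a probability density $f$ on $(0,1)$ such that, for $n\ge2$,*
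$$f_{Q_n}\in\mathcal L^2\iff n\in\mathcal N .$$

*(b) If only finitely many sizes lie outside $\mathcal N$ and $m$ is the largest of them, then $f$ can be chosen in $\mathcal L^s$ with $s=1+10^{-5}/m$.*

*(c) If $m\ge3$ and $f\in\mathcal L^s(0,1)$ with $s>1+2/(m-2)$, then $f_{Q_m}$ is bounded.*

**Remarks.** Part (c) is elementary and serves to delimit (b). It shows that the exponent in (b) cannot exceed $1+2/(m-2)$, and that infinitely many bad sizes are impossible for $f\in\mathcal L^s$, $s>1$. Thus a set $\mathcal N\subset\{4,5,\dots\}$ is realized by a parent in some $\mathcal L^s$, $s>1$, if and only if it contains all large integers. The constant $10^{-5}$ has not been optimized.

For (b) the sample sizes must be separated by a power of $N$, which the weights of lemma 3 do not achieve. The following weights do.

**Lemma 5.** *Let $4\le m\le M$ and $\varepsilon>0$. For every sufficiently large prime $p$ there is a weight $w$ of period $p^2$ with these properties.*

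*(a) For $4\le n\le M$,*
$$\Sigma_{2,n}(w,p^{1/2})\le\begin{cases}p^{\varepsilon},& m\nmid n,\\ p^{1/8+\varepsilon},& m\mid n.\end{cases}$$

*(b) There is a set $\mathcal A$ of residues modulo $p^2$, of proportion at most $Cp^{-9/8}$, such that $P\{V_m(K)\in\mathcal A\}\ge cp^{-1/4}$ for independent residues $K_i$ with the probabilities $w/p^2$.*

*The constants depend only on $M$ and $\varepsilon$.*

**Proof.** *Construction.* Fix an integer $R\ge M^2/\varepsilon$ and put
$$H=p^{1/4},\qquad b=\lfloor p^{3/(8R)}\rfloor,\qquad J=b^R\asymp p^{3/8}.$$
Let $\beta_1,\dots,\beta_R\in\{0,\dots,p-1\}$ be parameters. Take independent random variables as follows:

- $k$ is uniform on the integers with $|k|\le H$ and $k\equiv1\pmod m$;
- the digits $\xi_1,\dots,\xi_R$ are uniform on $\{1,\dots,b\}$;
- $U$ is uniform on the ring $\mathbb Z_p$ of $p$-adic integers.

Put
$$j=\sum_{\alpha=1}^R\beta_\alpha\xi_\alpha,\qquad Y=k+\frac{pj}{2k}+p^2U\in\mathbb Z_p .$$
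The density of $Y$ depends only on the residue modulo $p^2$, so it is a weight $w_1$.

From now on $Y,k,j,U,\xi_\alpha$ denote the $n$-vectors belonging to $n$ independent copies, and a prime marks an independent second sample. With $k_+=\sum k_i$, expansion gives
$$V(Y)\equiv V(k)+p\sum_ic_ij_i\pmod{p^2},\qquad c_i=n-k_+/k_i. \tag{10}$$
Since $k_+\equiv n\pmod m$, the case $k_+=0$ can occur only if $m\mid n$.

Let $E_n$ be the squared $\mathcal L^2(\mathbb Z_p)$-norm of the density of $V_n(Y)$. We show that, for a suitable $\beta$ and all $4\le n\le M$,
$$E_n\le Cb^{n^2}p^{1/2}\quad(m\nmid n),\qquad E_n\le Cb^{n^2}p^{5/8}\quad(m\mid n). \tag{11}$$
Choose $\beta$ uniformly at random. With probability at least $1-(2b)^R/p$, the $J$ digit strings give distinct values of $j$ modulo $p$. Call such a $\beta$ *injective*.

*Two preliminary facts.* Suppose the coordinates of $x\in\mathbb Z_p^n$ are not all congruent modulo $p$, and let $\nu\ge1$. Then
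$$V(x+p^\nu U)\ \text{ is uniform on }\ V(x)+p^\nu\mathbb Z_p. \tag{12}$$
Indeed, by (2) the expression $\nabla V(x)\cdot U+p^\nu V(U)$ is an isometry of $\mathbb Z_p$ in one of the variables $U_i$.

Secondly, for all integers $x,y$,
$$P\{k_+=x,\ V(k)=y\}\le CbH^{-3},\qquad P\{V(k)=y\}\le CbH^{-2}. \tag{13}$$
To see this, fix $k_4,\dots,k_n$. Then $k_1+k_2+k_3$ and $u^2-uv+v^2$ are determined, where $u=k_1-k_3$ and $v=k_2-k_3$. By the divisor bound this leaves $H^{o(1)}\le Cb$ solutions. Summation over $x$ gives the second inequality.

We split the sample space into six events $\mathcal C_1,\dots,\mathcal C_6$. Let $E(\mathcal C)$ be the squared norm of the density of $P\{V(Y)\in\cdot\,,\ \mathcal C\}$. Then $E_n\le6\sum E(\mathcal C_i)$.

*Event $\mathcal C_1$: all $k_i$ are equal and all $j_i$ are congruent modulo $p$.* For injective $\beta$ this has probability at most $C(HJ)^{-3}$, and $V(Y)=p^4V(U)$. By Parseval's identity and lemma 1(a), the density of $V(U)$ has bounded $\mathcal L^2$-norm. Hence
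$$E(\mathcal C_1)\le C(HJ)^{-6}p^4\le Cp^{1/4}.$$

*Event $\mathcal C_2$: all $k_i$ are equal, but the $j_i$ are not all congruent.* Here $V(Y)=p^2V(j/(2k_1)+pU)$. By (12) and the triangle inequality over the common value $k_1$,
$$E(\mathcal C_2)\le CH^{-6}p^3\,P\{V(j)\equiv V(j')\bmod p\}.$$
The difference $V(j)-V(j')$ is a quadratic form in $\beta$ with coefficients $O(b^2)$. It is nonzero modulo $p$ unless the families $(\xi_\alpha)$ and $(\xi'_\alpha)$ have the same Gram matrix with respect to $V$. A nonzero quadratic form vanishes with probability at most $2/p$ (Schwartz (1980)).

If the Gram matrices agree, then every linear relation among the $\xi_\alpha$ modulo constant vectors also holds among the $\xi'_\alpha$. Given $(\xi_\alpha)$, at most $d$ of the $\xi'_\alpha$ then determine all the others up to constants. This leaves at most $b^{nd}J$ of the $J^n$ families. In the mean over $\beta$, therefore,
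$$E(\mathcal C_2)\le CH^{-6}p^3\big(2/p+b^{n^2}J^{-3}\big)\le Cb^{n^2}p^{1/2}.$$

The four remaining events depend only on $k$, and on them $k$ is not constant. By (12), $E(\mathcal C)$ equals $p^2$ times the probability that both samples lie in $\mathcal C$ and $V(Y)\equiv V(Y')\bmod p^2$. Since $0\le V(k)<p$, formula (10) turns this congruence into
$$V(k)=V(k'),\qquad c\cdot j\equiv c'\cdot j'\pmod p.$$
For fixed $c$ put $\pi(c)=P\{c\cdot j\equiv c\cdot j'\bmod p\}$. By the Cauchy–Schwarz inequality, the second condition has conditional probability at most $(\pi(c)+\pi(c'))/2$. Hence
$$E(\mathcal C)\le p^2\,\max_yP\{\mathcal C,\ V(k)=y\}\;\mathcal E\big(1_{\mathcal C}\,\pi(c)\big). \tag{14}$$

*Event $\mathcal C_3$: $k_+=0$.* This is empty unless $m\mid n$, and its probability is at most $C/H$. All $c_i$ equal $n$, so $\pi(c)\le1/J$ for injective $\beta$. By (13) and (14),
$$E(\mathcal C_3)\le Cb\,p^2H^{-4}J^{-1}\le Cb\,p^{5/8}.$$

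Now let $k_+\ne0$. Then $k_i\equiv k_+/(n-c_i)\bmod p$, so $k$ is determined by $k_+$ and $c\bmod p$. Call a subfamily of $c_1,\dots,c_n$ *free* if no nontrivial integer combination of it with coefficients of modulus less than $b$ vanishes modulo $p$. Let $\ell$ be the largest size of a free subfamily. Since $k$ is not constant, $\ell\ge1$.

For each $\alpha$ the congruence $c\cdot(\xi_\alpha-\xi'_\alpha)\equiv0$ has probability at most $b^{-\ell}$. Unless it holds for all $\alpha$, the residue of $c\cdot(j-j')$ is uniform as a function of $\beta$. So the mean of $\pi(c)$ over $\beta$ is at most
$$1/p+J^{-\ell}. \tag{15}$$

*Event $\mathcal C_4$: $\ell\ge3$.* By (13), (14) and (15), the mean of $E(\mathcal C_4)$ is at most $Cb\,p\,H^{-2}=Cb\,p^{1/2}$.

*Event $\mathcal C_5$: $\ell=2$.* Choose $k_+$ and the two $k_i$ belonging to a free pair. Each other $c_i$ then has at most $(2b)^3$ possible residues. Thus $P(\mathcal C_5)\le Cb^{3n}H^{3-n}\le Cb^{3n}/H$. The mean of $E(\mathcal C_5)$ is at most
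$$Cb^{3n+1}p^2H^{-3}J^{-2}\le Cb^{3n+1}p^{1/2}.$$

*Event $\mathcal C_6$: $\ell=1$.* Here $c_i\equiv r_ix$, where $x$ is one of the $c_i$, one $r_i$ equals 1, and there are at most $Cb^{2n}$ possible vectors $(r_i)$. The identity $\sum k_i=k_+$ becomes
$$\sum_i(n-r_ix)^{-1}-1\equiv0\pmod p.$$
The left side is a rational function of $x$ whose value at infinity is $\#\{i:r_i\equiv0\}/n-1\not\equiv0$. So it has at most $n$ zeros. With $O(H)$ choices for $k_+$ we get $P(\mathcal C_6)\le Cb^{2n}H^{-3}$, and
$$E(\mathcal C_6)\le p^2P(\mathcal C_6)^2\le Cb^{4n}p^{1/2}.$$

By Markov's inequality, some injective $\beta$ satisfies all these bounds, up to a constant factor, for all $4\le n\le M$. This proves (11).

*Proof of (a).* By Parseval's identity $E_n=\sum_{\nu\ge0}E_{n,\nu}$, where $E_{n,\nu}$ is the sum of $|S_n(w_1;a/p^\nu)|^2$ over the units $a$ modulo $p^\nu$. Let $\lambda$ be a uniformly distributed unit of $\mathbb Z_p$, and let $w_\lambda$ be the density of $\lambda Y$.

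Passing to $w_\lambda$ replaces $a$ by $\lambda^2a$, which for $\nu\ge1$ is uniform on half of the units modulo $p^\nu$. Let $q=p^\nu q'$ with $p\nmid q'$. By (4) and lemma 1(a), the mean of $|S_n(w_\lambda;a/q)|^2$ is at most $C(q')^{-d}p^{-\nu}E_{n,\nu}$. By (5), the mean of $\Sigma_{2,n}(w_\lambda,h)$ is at most
$$\frac Ch\sum_{q'}(q')^{1-d}\sum_\nu E_{n,\nu}\le \frac{CE_n}h .$$
Take $h=p^{1/2}$. Since $b^{n^2}\le p^{\varepsilon/2}$, Markov's inequality and (11) give a $\lambda$ for which $w=w_\lambda$ satisfies (a).

*Proof of (b).* Let $n=m$. Any admitted values $k_1,\dots,k_{m-1}$ of modulus at most $H/m$ can be completed by an admitted $k_m$ to give $k_+=0$. Hence $P\{k_+=0\}\ge c/H$. On this event (10) gives
$$V(\lambda Y)\equiv\lambda^2\Big(V(k)+pm\sum j_i\Big)\pmod{p^2}.$$
The right side takes at most $CH^2(mb)^R\le Cp^{7/8}$ values. $\Box$

**Lemma 6.** *Let $n\ge3$ and $1<s\le2$. For $f_1,\dots,f_n\ge0$ on $(0,1)$, the density $\rho$ of the image of $\prod f_i(x_i)\,dx$ under $V_n$ satisfies*
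$$\|\rho\|_\infty\le C_n\|f_1\|_\infty\|f_2\|_\infty\prod_{i\ge3}\|f_i\|_1,\qquad \|\rho\|_2\le C_{n,s}\|f_1\|_\infty\|f_2\|_s\prod_{i\ge3}\|f_i\|_1 .$$

**Proof.** As a function of $(x_1,x_2)$, $V$ has a fixed positive definite quadratic part. So for every interval $I$ the set $\{V\in I\}$ has area at most $C|I|$. This gives the first bound.

As a function of $x_1$ alone, $V$ carries Lebesgue measure on $(0,1)$ to a density which is at most $C(y-y_0)_+^{-1/2}$, for some $y_0$, and is supported in $[0,n^2]$. Since $2/s<2$, Minkowski's inequality gives
$$\|\rho\|_{2/s}\le C\|f_1\|_\infty\prod_{i\ge2}\|f_i\|_1.$$
Riesz–Thorin interpolation in $f_2$ between this and the first bound gives the second. $\Box$

**Lemma 7.** *Let $3\le m\le M$, $s=1+10^{-5}/m$ and $\eta>0$. There is a bounded function $u\ge0$ on $(0,1)$ with*
$$\|u\|_s\le\eta,\qquad \|\rho_m(u)\|_2\ge1/\eta,\qquad \|\rho_n(u)\|_2\le\eta\quad(4\le n\le M,\ n\ne m).$$

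**Proof.** For $m=3$ take $u=\delta^{-0.7}1_{(0,\delta)}$ with small $\delta$. By scaling, $\|u\|_s=\delta^{1/s-0.7}$ and $\|\rho_n(u)\|_2=C_n\delta^{0.3n-1}$ for $n\ge3$.

For $m\ge4$ fix $f$ and $\chi$ as in section 2. Take $w$ from lemma 5 with $\varepsilon=1/(10m)$. Let $g$ be the comb with $L=p^2$, $h=p^{1/2}$ and $N=p^{1250}$. By theorem 1, for $4\le n\le M$,
$$\|\rho_n(g)\|_2^2\le Cp^{\varepsilon}\quad(m\nmid n),\qquad \|\rho_n(g)\|_2^2\le Cp^{1/8+\varepsilon}\quad(m\mid n).$$

Next apply lemma 2 with $B=1$ to the set in lemma 5(b). If $|Z_i|\le1$, then $X_i$ lies where $\chi=1$, and there $g\ge g_0$. Using (3) we obtain a set $G$ with $|G|\le Cp^{-5/8}$ and $\int_G\rho_m(g)\ge cp^{-1/4}$. The Cauchy–Schwarz inequality gives $\|\rho_m(g)\|_2^2\ge cp^{1/8}$.

Put $u=p^{-1/(20m)}g$, so that $\|\rho_n(u)\|_2^2=p^{-n/(10m)}\|\rho_n(g)\|_2^2$. This quantity is

- at least $cp^{1/40}$ for $n=m$;
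- at most $Cp^{-1/20}$ for the larger multiples of $m$;
- at most $Cp^{-3/(10m)}$ for $m\nmid n$.

Finally $g\le p^{2500}$ gives $\|u\|_s\le p^{-1/(20m)+2500(s-1)}=p^{-1/(40m)}$. It remains to take $p$ large. $\Box$

**Proof of theorem 3.** (a) Let $m_1,m_2,\dots$ list the sizes $m\ge3$ outside $\mathcal N$, each infinitely often. Put $F_0=1$ on $(0,1)$ and $F_j=F_{j-1}+u_j$. Here $u_j$ comes from lemma 7 with $m=m_j$, $M=\max(j,m_j)$ and some $\eta_j\le2^{-j}$.

Expand $\rho_n(F_j)$ multilinearly. Apart from $\rho_n(F_{j-1})$ and $\rho_n(u_j)$, every term contains both a factor $F_{j-1}$, which is bounded, and a factor $u_j$. By lemma 6 its $\mathcal L^2$-norm is at most $C\eta_j$, with $C$ depending only on $F_{j-1}$, $n$ and $m_j$. So $\eta_j$ can be chosen with
$$\|\rho_n(F_j)-\rho_n(F_{j-1})\|_2\le2^{-j}\qquad(n\in\mathcal N,\ n\le j).$$

Let $F=1+\sum u_j\in\mathcal L^1$ and $f=F/\int F$. For $n\in\mathcal N$ the densities $\rho_n(F_j)$ increase to $\rho_n(F)$ and are bounded in $\mathcal L^2$. Hence $\rho_n(F)\in\mathcal L^2$.

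For $m\ge3$ outside $\mathcal N$ we have $\|\rho_m(F)\|_2\ge\|\rho_m(u_j)\|_2\ge2^j$ for infinitely many $j$. For the size 2, $F\ge1$ gives $\rho_2(F)(y)\ge y^{-1/2}-1$ on $(0,1)$, which is not square integrable.

(b) If all $m_j\le m$, then $\|u_j\|_s\le2^{-j}$ for $s=1+10^{-5}/m$, because the $\mathcal L^s(0,1)$-norms increase with $s$.

(c) Split $f=\sum_{k\ge0}f_k$, where $f_0=f1_{\{f\le1\}}$ and $f_k=f1_{\{2^{k-1}<f\le2^k\}}$ for $k\ge1$. Then $\|f_k\|_\infty\le2^k$ and $\|f_k\|_1\le C2^{-k(s-1)}$. By lemma 6, a term of $\rho_m(f)$ with indices $k_1\le\dots\le k_m$ is at most
$$C\,2^{k_1+k_2-(s-1)(k_3+\dots+k_m)}\le C\,2^{-\gamma k_m},\qquad \gamma=s-1-\frac2{m-2}>0 .$$
These bounds are summable. $\Box$

In theorems 2 and 3 the sizes 2 and 3 are always irregular. For $n=2$ no parent on $[0,1]$ gives a square integrable density. Indeed, dividing $[0,1]$ into intervals of length $\sqrt x$ shows that $P\{Q_2\le x\}\ge c\sqrt x$ for small $x$, whereas a square integrable density would give $o(\sqrt x)$.

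For square integrability, therefore, only the sets containing 3 remain. The present method does not reach them, because the sum $\sum q^{1-d}$ over the denominators diverges for $d=2$. I have not decided whether $f_{Q_3}\in\mathcal L^2$ forces $f_{Q_n}\in\mathcal L^2$ for all larger $n$.
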